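# Finite-Time Analysis of the Policies Learned by Minimax Q-Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Q-learning, exploitability, Bellman residual, finite-time analysis, switched systems.

## Summary

Finite-time analyses of minimax Q-learning bound the error of its Q-function, but a player needs a policy. This paper determines what that policy costs. Let $H=1/(1-\gamma)$. Up to logarithms, an $\varepsilon$-accurate Q-function takes $H^4/\varepsilon^2$ visits per entry. An $\varepsilon$-optimal greedy policy takes $H^5/\varepsilon^2$ visits with independent samples and a constant step-size, and $H^6/\varepsilon^2$ when the order of the samples is arbitrary. Both exponents are exact. Acting greedily on the running maximum of the iterates restores $H^4/\varepsilon^2$ for every order.

## Contribution(s)

1. Under i.i.d. sampling, constant step-size minimax Q-learning finds an $\varepsilon$-equilibrium in $\widetilde\Theta(H^5/(d_{\min}\varepsilon^2))$ iterations. No Boltzmann temperature lowers the exponent, and no deterministic step-size schedule lowers it below $9/2$.
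   **Context:** Jeong & Lee (2025) bound the Q-function error in this setting. Even with one player, the sharp Q-function bounds (Li et al., 2024; Peng, 2026) and the conversion of Singh & Yee (1994) give only $H^6$.
2. Under an arbitrary order of visits, the exponent of the greedy policy is exactly $6$, even with the best nonincreasing schedule.
   **Context:** The classical conversion is therefore attained by actual Q-learning iterates in this model, although it is loose under i.i.d. sampling.
3. A stationary policy read from the running maximum of the iterates needs only $\widetilde O(H^4/\varepsilon^2)$ visits per entry, under any order.
   **Context:** The update is unchanged and starts from the lowest possible value. Model-based and variance-reduced methods attain $H^3$ with a generative model, but they are different algorithms.

## Abstract

We give matching upper and lower bounds on the exploitability of the policies produced by minimax Q-learning. The central result is that, under i.i.d. sampling with a small constant step-size $\alpha$, the Bellman residual of the last iterate is $\widetilde O(H\sqrt\alpha)$, although its error can be of order $H^{3/2}\sqrt\alpha$. The proof bounds the effects of deleting individual samples by a single positive switching system with a pathwise Lyapunov function. This yields the exact horizon exponent $5$ for the greedy and Boltzmann policies. For an arbitrary order of visits, the exponent of the greedy policy rises to $6$, while a running-maximum policy attains $4$.

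## 1 Introduction

Minimax Q-learning (MQL) (Littman, 1994) extends Q-learning (Watkins & Dayan, 1992) to two-player zero-sum Markov games (Shapley, 1953). Its purpose is to find a policy that no opponent can exploit. Jeong & Lee (2025) used comparison systems to bound $\mathbb E\|Q_k-Q^*\|$ for MQL and its Boltzmann variant, and asked for tighter bounds.

Even a tight bound on this error does not settle the quality of the policy. A table with error $e$ can have a greedy policy that loses order $He$ (Singh & Yee, 1994). The question is whether MQL produces such tables.

It turns out that the answer depends on how the data arrive. Each cell below, divided by $\varepsilon^2$, is the number of visits per entry for small accuracy $\varepsilon$, up to logarithms.

| Data | Q-function | Greedy policy | Running-maximum policy |
|---|---|---|---|
| i.i.d., constant step-size | $H^4$ | exactly $H^5$ | at most $H^4$ |
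| arbitrary order | $H^4$ | exactly $H^6$ | at most $H^4$ |

The first column is known for constant step-size Q-learning (Li et al., 2024). The contributions of this paper are the other two:

- Theorems 1 and 2 establish the exponent $5$. They also show that, under i.i.d. sampling, neither Boltzmann smoothing nor any deterministic schedule makes the last-iterate policy as cheap as the Q-function.
- Theorems 3 and 4 establish the exponent $6$ for arbitrary orders.
- Theorem 3 shows that one extra table removes the additional cost in both models.

The upper bounds for MQL hold for alternating and simultaneous games. The lower bounds already hold with one player.

## 2 Preliminaries and problem formulation

**Two-player zero-sum Markov game.** At a state $s\in\mathcal S$, the user chooses $a\in\mathcal A$ and the adversary chooses $b\in\mathcal B$. The available actions may depend on $s$. We call $z=(s,a,b)$ an *entry*, and $n$ is the number of entries. The next state is $s'\sim P(\cdot|z)$, and the user receives $r(z,s')$, whose mean is $R(z)$. Rewards are discounted by $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

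A stage strategy of the user is a distribution $x$ on $\mathcal A$. A stage strategy $y$ of the adversary is a distribution on $\mathcal B$. It may depend on $a$ in the *alternating* game, but not in the *simultaneous* game. For a matrix $q$ with expected entry $q(x,y)$, let
$$\operatorname{val}q=\max_x\min_yq(x,y)=\min_y\max_xq(x,y).$$
In the alternating game this is $\max_a\min_bq(a,b)$. Write $Q(s)$ for the matrix $Q(s,\cdot,\cdot)$. The Bellman operator is $\mathcal TQ=R+\gamma P\operatorname{val}Q$, its fixed point is $Q^*$, and $V^*=\operatorname{val}Q^*$. All norms are supremum norms.

**Minimax Q-learning and its smooth variant.** Given a sample $(z_k,r_k,s_k')$, MQL changes one entry:
$$Q_{k+1}(z_k)=(1-\alpha_k)Q_k(z_k)+\alpha_k\{r_k+\gamma\operatorname{val}Q_k(s_k')\},\qquad 0\le k<K.\tag{1}$$
A policy is *greedy* for $Q$ if it plays an optimal stage strategy of $Q(s)$ at every $s$.

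In the alternating game, the *Boltzmann policies* of $Q$ with parameter $\omega>0$ are
$$\mu(b|s,a)\propto e^{-\omega Q(s,a,b)},\qquad \pi(a|s)\propto\exp\Big(\omega\sum_b\mu(b|s,a)Q(s,a,b)\Big).$$
*Boltzmann MQL* replaces $\operatorname{val}$ in (1) by the expected entry under these policies. A Boltzmann average of $m$ numbers is within $\log(m)/\omega$ of the maximum or minimum that it approximates (Jeong & Lee, 2025, Proposition 5).

**Assumption 1.** *Rewards satisfy $|r|\le1$. The table $Q_0$ and the step-sizes $\alpha_k\in(0,1]$ are deterministic, and $\|Q_0\|\le H$. The entry $z_k$ may depend on the past. Given the past and $z_k$, the state $s_k'$ has law $P(\cdot|z_k)$.*

Assumption 1 holds throughout. Section 3 also uses the following.

**Assumption 2.** *The samples are i.i.d., with $z_k\sim d$ and $d_{\min}=\min_zd(z)>0$. We write $N=d_{\min}K$.*

**Definition 1.** *Let $V^{\pi,\dagger}$ and $V^{\dagger,\mu}$ be the values of stationary policies $\pi$ and $\mu$ against best responses. Define*
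$$\operatorname{Loss}(\pi)=\|V^*-V^{\pi,\dagger}\|,\qquad \operatorname{Gap}(\pi,\mu)=\|V^{\dagger,\mu}-V^{\pi,\dagger}\|\ge\operatorname{Loss}(\pi).$$
*For $\delta\in(0,1)$, let $\iota=\log(2nK/\delta)$. Let $\kappa=4\log(2|\mathcal A||\mathcal B|)$ in the alternating game and $\kappa=2|\mathcal A||\mathcal B|$ in the simultaneous game.*

The symbols $c,C$ denote positive universal constants that may change from line to line, and $H_0$ is a sufficiently large universal constant.

All iterates stay in $[-H,H]$. Applying (1) with the same sample to two tables preserves their order and does not increase their distance. By convexity of the square,
$$(r+\gamma v)^2\le H+\gamma v^2\qquad(|r|\le1).\tag{2}$$
We also use the game version of a bound of Williams & Baird (1993).

**Lemma 1.** *If $\pi(s)$ and $\mu(s)$ are $\eta$-optimal in $Q(s)$ for every $s$, then $\operatorname{Gap}(\pi,\mu)\le2H(\|\mathcal TQ-Q\|+\eta)$.*

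The proof is in Appendix A.

## 3 Finite-time analysis under i.i.d. sampling

### 3.1 Overview of the analysis

With a constant step-size, the mean of $Q_k$ eventually stops moving. The mean Bellman residual then vanishes, however biased $Q_k$ is. It therefore suffices to bound the fluctuation of $Q_K$ around its own mean.

We do this by deleting one sample at a time. Each deletion propagates through a positive switching system. The difficulty is that the switching signal depends on which sample was deleted, and $\operatorname{val}$ has no convexity that would let us choose a common one. We therefore compare MQL with a slightly smoothed iteration, for which one switching system dominates all deletions.

### 3.2 Smooth comparison iteration

**Lemma 2.** *For every $\lambda>0$ there is a $C^1$ function $h$ on matrices, with $h(0)=0$, whose gradient $p(q)$ is a probability vector and which satisfies*
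$$|h(q)-\operatorname{val}q|\le\kappa/\lambda,\qquad|h(q)-p(q)^{T}q|\le\kappa/\lambda,\qquad p(q')\le e^{\lambda\|q-q'\|}p(q).$$

Let $\alpha_k=\alpha$ and $\lambda=1/(4\alpha H^2)$. Let $\tilde Q_k$ follow (1) with $h$ in place of $\operatorname{val}$, from the same initial table and with the same samples. By induction,
$$\|\tilde Q_k-Q_k\|\le H\kappa/\lambda=4\kappa\alpha H^3.\tag{3}$$
Let $\tilde Q^{(j)}_k$ be the smooth iteration that skips sample $j$, and let $F(Q)=R+\gamma Ph(Q)-Q$. The next two propositions assume
$$\alpha\iota\le1/4,\qquad8\kappa\alpha H^2\le1.\tag{4}$$

**Proposition 1.** *For every entry $z$ and every realization of the samples,*
$$\sum_{j<K}\big(\tilde Q_K(z)-\tilde Q^{(j)}_K(z)\big)^2\le8\alpha H^2.\tag{5}$$
*Consequently, $\|\tilde Q_K-\mathbb E\tilde Q_K\|$ is at most $6H\sqrt{\alpha\iota}$, both in expectation and with probability at least $1-\delta$.*

**Proposition 2.** $\|\mathbb EF(\tilde Q_K)\|\le\dfrac{3H}{d_{\min}}e^{-\alpha N/(12H)}$.

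Lemma 2 is proved in Appendix A, and the propositions in Appendix B.

### 3.3 Finite-time bound for the greedy and Boltzmann policies

**Theorem 1.** *Let Assumption 2 hold and let $\alpha_k=\alpha$. With probability at least $1-\delta$,*
$$\|\mathcal TQ_K-Q_K\|\le\rho:=24H\sqrt{\alpha\iota}+16\kappa\alpha H^3+\frac{3H}{d_{\min}}e^{-\alpha N/(12H)}.$$
*On this event, every greedy pair for $Q_K$ has $\operatorname{Gap}\le2H\rho$. In the alternating game, the Boltzmann policies of Boltzmann MQL, run on the same data, have $\operatorname{Gap}\le2H\rho+6H^2\log(|\mathcal A||\mathcal B|)/\omega$.*

*Proof sketch.* The map $F$ is 2-Lipschitz, so Propositions 1 and 2 bound $F(\tilde Q_K)$. Then apply (3) and Lemma 1. The complete proof is in Appendix C. □

For $\varepsilon\le1$, take $\alpha=cH^{-4}\min\{\varepsilon^2/\iota,\varepsilon/\kappa\}$. The greedy pair is then an $\varepsilon$-equilibrium after
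$$K=\widetilde O\Big(\frac{H^5}{d_{\min}}\Big(\frac1{\varepsilon^2}+\frac\kappa\varepsilon\Big)\Big)$$
iterations. This is $\widetilde O(H^5/(d_{\min}\varepsilon^2))$ for all $\varepsilon\le1$ in alternating games, and for $\varepsilon\le1/(|\mathcal A||\mathcal B|)$ in simultaneous games.

### 3.4 Finite-time lower bound

**Theorem 2.** *Let $H\ge H_0$, $d_{\min}\le H^{-2}$, $N\ge1$ and $Q_0=0$. For every step-size sequence there are a game with $|\mathcal A|=2$, $|\mathcal B|=1$ and $O(H)$ states, and a distribution $d$ with minimum $d_{\min}$, such that with probability at least $c$ the greedy policy of $Q_K$ satisfies*
$$\operatorname{Loss}(\pi)\ge\begin{cases}c\min\{H,\,H^{5/2}/\sqrt N\}&\text{if the step-size is constant,}\\[2pt] c\min\{H,\,H^{9/4}/\sqrt N\}&\text{in general.}\end{cases}$$
*For every $\omega>0$, the same statement holds for the Boltzmann policy of Boltzmann MQL, with the right side divided by $\log H$.*

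*Proof sketch.* The user can either exit toward a fair lottery or wait at a small cost. The estimate for waiting lags behind the estimate for exiting. After a downward fluctuation, the policy therefore waits forever. Small final step-sizes do not prevent this, because a chain of frequently sampled entries can deliver an earlier fluctuation at the final iteration. The complete proof is in Appendix D. □

Theorems 1 and 2 show that the exponent for constant step-sizes is exactly $5$.

## 4 Finite-time analysis under an arbitrary order

### 4.1 Overview of the analysis

In a game, the opponent influences which entries are visited and need not behave in a stationary way. We now drop Assumption 2. A *round* is an interval of iterations in which every entry is visited. In this section, $N$ is the number of consecutive rounds completed by iteration $K$.

The mean residual need no longer vanish, and values can fall abruptly while other entries remain stale. The running maximum of the iterates never falls. We show that it is an approximate subsolution of the Bellman equation, which is the property that a policy guarantee needs.

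### 4.2 Finite-time bound for the running-maximum policy

**Definition 2.** *Run MQL from $Q_0\equiv-H$ and let $U(z)=\max_{k\le K}Q_k(z)$. A running-maximum policy is a user's policy that is greedy for $U$.*

The adversary's counterpart starts from $+H$ and uses the running minimum.

**Theorem 3.** *Let $\alpha_k=\alpha$ with $\alpha\iota\le1/(64H)$. Put $u=3H^{3/2}\sqrt{\alpha\iota}$ and $e=2H\exp(-\alpha N/H)$. Each of the following holds with probability at least $1-\delta$.*

*(i) Every running-maximum policy satisfies $V^{\pi,\dagger}\ge\operatorname{val}U-u$ and $\operatorname{Loss}(\pi)\le2u+e$.*

*(ii) From any $Q_0$, we have $\|Q_K-Q^*\|\le u+e$, and every greedy pair for $Q_K$ has $\operatorname{Gap}\le4H(u+e)$.*

*Proof sketch.* Apply a slightly convex function to the values. Its curvature absorbs the variance of the sampling noise and turns $U$ into an approximate subsolution. The complete proof is in Appendix E. □

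Thus $\widetilde O(H^4/\varepsilon^2)$ rounds suffice for the running-maximum policy, and $\widetilde O(H^6/\varepsilon^2)$ for the greedy policy. The first inequality in (i) is a computable guarantee that requires no coverage at all. Under Assumption 2, a round takes $\widetilde O(1/d_{\min})$ iterations with high probability, so (i) applies there too.

### 4.3 Finite-time lower bound for the greedy policy

**Theorem 4.** *Let $N\ge H\ge H_0$, $t\ge N^{10}$, $K=Nt$ and $Q_0=0$. For every nonincreasing step-size sequence there are a game with $|\mathcal A|=2$, $|\mathcal B|=1$ and $O(H)$ states, and a deterministic order consisting of $N$ rounds of length $t$, such that with probability at least $c$ the greedy policy of $Q_K$ satisfies*
$$\operatorname{Loss}(\pi)\ge c\min\{H,\,H^3/\sqrt N\}.$$

*Proof sketch.* Extra visits first build up overestimation of order at least $\min\{1,H^2/\sqrt N\}$, which a self-loop stores. Further visits later remove it everywhere except from one inferior action. The complete proof is in Appendix F. □

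The order is fixed in advance, and all transitions have their true law. The order is not required to form a trajectory.

## 5 Related work

Littman & Szepesvári (1996) proved asymptotic convergence of MQL. Lee (2023) and Jeong & Lee (2025) gave finite-time error bounds using the switching system model of Lee et al. (2023). Proposition 1 applies that viewpoint to sample deletions.

For one player, Li et al. (2024) established the exponent $4$ for the Q-function. Peng (2026) sharpened the dependence on the behavior chain, using deterministic Bellman envelopes and a quadratic variance certificate. The error bound in Theorem 3(ii) is a game version of these results, and its proof is related to Peng's. The overestimation mechanism in Appendix F follows Li et al. (2024). Rounds correspond to the covering time of Even-Dar & Mansour (2003).

Bravo & Cominetti (2024) bound last-iterate residuals of stochastic nonexpansive iterations by treating averaged noise as a worst-case perturbation. Our argument instead uses stationarity and the entropy method (Boucheron et al., 2013). Its Lyapunov function is a pathwise analogue of the total variance bound of Azar et al. (2013).

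Certifying a policy by a subsolution is the monotonicity technique of Sidford et al. (2018; 2020). With variance reduction and a generative model, they attain $H^3$ for MDPs and turn-based games. Pessimistic Q-learning uses a related idea with penalties (Yan et al., 2023), and Bai et al. (2020) extract non-Markov policies from optimistic Nash Q-learning. Theorem 3(i) applies the subsolution idea to unpenalized iterates and returns a stationary policy.

## 6 Conclusion

The greedy policy of constant step-size MQL costs one more factor of $H$ than its Q-function under i.i.d. sampling, and two more under an arbitrary order. Recording the running maximum removes both factors.

For the best deterministic schedule under nonuniform i.i.d. sampling, we have shown only that the exponent lies between $9/2$ and $5$. The lower bounds do not cover step-sizes based on visit counts, and Theorem 1 is not proved for Markovian samples.

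## References

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. In *NeurIPS*, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM Journal on Control and Optimization*, 62, 2024.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5, 2003.

N. Jeong and D. Lee. Finite-time analysis of minimax Q-learning. *Reinforcement Learning Journal*, 2025.

D. Lee. Finite-time analysis of minimax Q-learning for two-player zero-sum Markov games: switching system approach. arXiv:2306.05700, 2023.

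D. Lee, J. Hu, and N. He. A discrete-time switching system analysis of Q-learning. *SIAM Journal on Control and Optimization*, 61, 2023.

G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.

M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *ICML*, 1994.

M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: convergence and applications. In *ICML*, 1996.

Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *NeurIPS*, 2018.

A. Sidford, M. Wang, L. F. Yang, and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. In *AISTATS*, 2020.

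S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16, 1994.

C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.

R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

Y. Yan, G. Li, Y. Chen, and J. Fan. The efficacy of pessimism in asynchronous Q-learning. *IEEE Transactions on Information Theory*, 69, 2023.

# Supplementary Materials

## A Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Let $V=\operatorname{val}Q$ and $\rho=\|\mathcal TQ-Q\|$. For every state $s$ and stage strategy $y$,
$$V(s)\le(R+\gamma PV)(s)(\pi(s),y)+\rho+\eta.$$
Iterating along a best response to $\pi$ gives $V\le V^{\pi,\dagger}+H(\rho+\eta)$. Symmetrically, $V^{\dagger,\mu}\le V+H(\rho+\eta)$. □

*Proof of Lemma 2.* In the alternating game, put $\beta=\lambda/4$ and
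$$g_a=-\frac1\beta\log\Big(\frac1{|\mathcal B|}\sum_be^{-\beta q(a,b)}\Big),\qquad h(q)=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_ae^{\beta g_a}\Big).$$
Then $|h-\operatorname{val}|\le\log(|\mathcal A||\mathcal B|)/\beta$. The gradient is $p(a,b)=x(a)y(b|a)$, where $x(a)\propto e^{\beta g_a}$ and $y(b|a)\propto e^{-\beta q(a,b)}$. Each factor changes by a ratio of at most $e^{2\beta\|q-q'\|}$. Finally,
$$\beta\,(h-p^Tq)=\sum_ax(a)\operatorname{KL}(y(\cdot|a)\,\|\,\mathrm{unif})-\operatorname{KL}(x\,\|\,\mathrm{unif}),$$
which is at most $\log(|\mathcal A||\mathcal B|)$ in absolute value.

In the simultaneous game, we use randomized smoothing. Let the matrix $\zeta$ have density $f\propto e^{-\lambda\|\zeta\|}$, so that $\mathbb E\|\zeta\|=|\mathcal A||\mathcal B|/\lambda$. Set
$$h(q)=\mathbb E\operatorname{val}(q+\zeta)-\mathbb E\operatorname{val}\zeta.$$
For almost every $v$, the gradient $\nabla\operatorname{val}(v)$ is a probability vector, and positive homogeneity gives $\operatorname{val}v=\nabla\operatorname{val}(v)^Tv$. Hence both approximation errors are at most $2\mathbb E\|\zeta\|$. The ratio bound follows from $p(q)=\int\nabla\operatorname{val}(v)f(v-q)\,dv$. □

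## B Proof of Proposition 1 and Proposition 2

We use the following modified logarithmic Sobolev inequality.

**Lemma 3** (Boucheron et al., 2013, Theorem 6.6). *Let $Z$ be a bounded function of independent variables, and let $Z_j$ be any bounded function of all of them except the $j$-th. With $\psi(x)=e^x-x-1$, every real $\theta$ satisfies*
$$\theta\,\mathbb E[Ze^{\theta Z}]-\mathbb E[e^{\theta Z}]\log\mathbb E[e^{\theta Z}]\le\sum_j\mathbb E\big[e^{\theta Z}\psi(-\theta(Z-Z_j))\big].$$

*Proof of Proposition 1.* The function $h$ is monotone and 1-Lipschitz, with $h(0)=0$. So the smooth iterates stay in $[-H,H]$, and smooth updates do not increase distances. Write
$$y_k=r_k+\gamma h(\tilde Q_k(s_k')),\qquad\xi_k=y_k-\tilde Q_k(z_k).$$
Let $p_k$ be $p(\tilde Q_k(s'_k))$, extended by zero to all entries, and let $\mathbf e_z$ be the unit vector of entry $z$.

*Step 1: a common switching system.* The difference $E^{(j)}_k=|\tilde Q_k-\tilde Q_k^{(j)}|$ equals $\alpha|\xi_j|\mathbf e_{z_j}$ at $k=j+1$. Its norm therefore never exceeds $2\alpha H$. Put $\bar\gamma=1-1/(2H)$, and note that
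$$\gamma e^{2\alpha H\lambda}=\gamma e^{1/(2H)}\le\gamma/\bar\gamma\le\bar\gamma.$$
The mean value theorem and the ratio bound in Lemma 2 give, for $k>j$,
$$E^{(j)}_{k+1}\le A_kE^{(j)}_k,\qquad A_k=I-\alpha\mathbf e_{z_k}\mathbf e_{z_k}^T+\alpha\bar\gamma\,\mathbf e_{z_k}p_k^T.$$
The matrices $A_k$ are nonnegative and substochastic, and they do not depend on $j$. Thus
$$E_K^{(j)}(z)\le\alpha|\xi_j|w_j,\qquad w_j=(A_{K-1}\cdots A_{j+1})(z,z_j)\in[0,1].$$
Since $w_j^2\le w_j$, the sum in (5) is at most $\alpha G_K(z)$, where
$$G_0=0,\qquad G_{k+1}=A_kG_k+\alpha\xi_k^2\mathbf e_{z_k}.$$

*Step 2: a Lyapunov function.* Let $M_k=(1-\alpha)G_k+\tilde Q_k^2$, with the square taken entrywise. The identity
$$\tilde Q_{k+1}(z_k)^2=(1-\alpha)\tilde Q_k(z_k)^2+\alpha y_k^2-\alpha(1-\alpha)\xi_k^2$$
cancels the input of the recursion for $G$. It leaves
$$M_{k+1}(z_k)=(1-\alpha)M_k(z_k)+\alpha\{y_k^2+\bar\gamma(1-\alpha)p_k^TG_k\}.$$
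By (4), $\kappa/\lambda\le1/2$. Lemma 2 and Jensen's inequality then give $h(\tilde Q_k(s_k'))^2\le p_k^T\tilde Q_k^2+H$. Together with (2), this yields
$$M_{k+1}(z_k)\le(1-\alpha)M_k(z_k)+\alpha\{2H+\bar\gamma\,p_k^TM_k\}.$$
As $M_0\le H^2$, induction gives $M_k\le4H^2$. Condition (4) implies $\alpha\le1/2$, so $G_K\le8H^2$. This proves (5).

*Step 3: concentration.* Apply Lemma 3 to $Z=\pm\tilde Q_K(z)$ and $Z_j=\pm\tilde Q_K^{(j)}(z)$. Let $\Lambda(\theta)=\log\mathbb Ee^{\theta(Z-\mathbb EZ)}$. Since $\psi(x)\le x^2$ for $|x|\le1$, (5) gives
$$\theta\Lambda'(\theta)-\Lambda(\theta)\le8\alpha H^2\theta^2,\qquad0<\theta\le1/(2\alpha H).$$
Integrating $(\Lambda/\theta)'$ gives $\Lambda(\theta)\le8\alpha H^2\theta^2$. The choice $\theta=H^{-1}\sqrt{\iota/(8\alpha)}$ is admissible by (4). Summing over entries and signs,
$$\mathbb E\exp\big(\theta\|\tilde Q_K-\mathbb E\tilde Q_K\|\big)\le2ne^\iota\le\delta e^{2\iota}.$$
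Jensen's and Markov's inequalities finish the proof, because $2\iota/\theta\le6H\sqrt{\alpha\iota}$. □

*Proof of Proposition 2.* For every entry,
$$\mathbb E\tilde Q_{K+1}(z)-\mathbb E\tilde Q_K(z)=\alpha d(z)\,\mathbb EF(\tilde Q_K)(z).\tag{6}$$
Apply samples $1,\dots,K$ to both $\tilde Q_1$ and $\tilde Q_0$. The results have the laws of $\tilde Q_{K+1}$ and $\tilde Q_K$, and the initial distance is at most $2\alpha H$.

Split these samples into blocks of length $\lceil2/(\alpha d_{\min})\rceil\le3/(\alpha d_{\min})$. By Chernoff's bound and (4), a block visits every entry at least $1/\alpha$ times with probability at least $1-ne^{-1/(4\alpha)}\ge1/2$. Such a block multiplies the distance by at most
$$\gamma+(1-\gamma)e^{-1}\le1-1/(2H).$$
Other blocks do not increase it. The expected final distance is therefore at most
$$2\alpha H\Big(1-\frac1{4H}\Big)^{\alpha N/3-1}\le3\alpha He^{-\alpha N/(12H)}.$$
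Combining this with (6) proves the claim. □

## C Proof of Theorem 1

If (4) fails, then $\rho\ge2H$ and the residual bound is trivial. Otherwise, since $F$ is 2-Lipschitz,
$$\|F(\tilde Q_K)\|\le\|\mathbb EF(\tilde Q_K)\|+2\|\tilde Q_K-\mathbb E\tilde Q_K\|+2\,\mathbb E\|\tilde Q_K-\mathbb E\tilde Q_K\|.$$
By Lemma 2 and (3),
$$\|\mathcal TQ_K-Q_K\|\le\|F(\tilde Q_K)\|+(1+2H)\kappa/\lambda\le\|F(\tilde Q_K)\|+12\kappa\alpha H^3.$$
Propositions 1 and 2 give the residual bound, and Lemma 1 gives the greedy gap.

Let $\eta=\log(|\mathcal A||\mathcal B|)/\omega$. The Boltzmann backup is within $\eta$ of $\operatorname{val}$, and the Boltzmann policies are $\eta$-optimal at each state. By induction, the Boltzmann iterate is within $H\eta$ of $Q_K$. Its residual is thus at most $\rho+2H\eta$, and Lemma 1 completes the proof. □

## D Proof of Theorem 2

In Appendices D and F, rewards are zero and states have one action unless stated otherwise. The states $s_+,s_-,s_0$ are absorbing, with rewards $1,-1,0$. Put $L=\lceil H\rceil$.

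In this appendix, each entry has sampling probability $d_{\min}$ unless stated otherwise, and $s_0$ receives the remaining probability. Define the *effective time* remaining at iteration $k$ by
$$\tau_k=d_{\min}\sum_{i=k}^{K-1}\alpha_i.$$

### D.1 Short effective time

Suppose $\tau_0\le H/24$. Take a deterministic chain $v_L\to\dots\to v_1\to v_0=s_+$. At a state $o$, action 1 pays $-1$ and leads to $v_L$, while action 2 leads to $s_0$. Their optimal values are $\gamma^{L+1}H-1\ge H/8$ and $0$.

By induction, the estimates along the chain are nonnegative and nondecreasing in $k$. Moreover,
$$\mathbb EQ_{k+1}(v_i)\le\mathbb EQ_k(v_i)+\alpha_kd_{\min}\mathbb EQ_k(v_{i-1}).$$
Since $Q_k(v_0)\le H$, it follows that
$$\mathbb EQ_K(v_L)\le H\tau_0^L/L!\le H8^{-H}\le1/8.\tag{7}$$
The entry $(o,1)$ is visited with probability at least $1-e^{-1}$. So with probability at least $1/2$, it is visited and all its targets are negative. Then $Q_K(o,1)<0=Q_K(o,2)$. The greedy policy loses at least $H/8$, and the Boltzmann policy loses at least $H/16$.

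### D.2 Long effective time

Suppose $\tau_0>H/24$. For $D\in\{3,6,\dots\}$ with $D\le\sqrt H/100$, define
$$I=\{k:|\tau_k-D|\le1\},\qquad M=d_{\min}|I|.$$
These windows are disjoint, so some $D$ has $M\le CN/\sqrt H$. For a constant step-size, $D=3$ gives $M\le3/\alpha\le72N/H$. Fix such a $D$. It suffices to obtain a loss of $c\min\{H,H^2/\sqrt M\}$.

*The game.* At a state $o$, the action *stay* pays $-\Delta$ and returns to $o$, where $\Delta\in(0,1]$ is chosen below. The action *exit* is the first of $L$ consecutive deterministic entries that lead to a state $g$. Each of these $L$ entries has sampling probability $\nu d_{\min}$, where $\nu=L/D\ge1$. From $g$, the game moves to $s_+$ or $s_-$ with equal probabilities.

The probabilities assigned so far sum to at most $1/2$. We have $V^*(o)=0$, and staying forever loses $H\Delta$.

*A lower comparison iteration.* Let $X_k=Q_k(o,\text{exit})$. Start $Y$ at zero, and update $Y\leftarrow(1-\alpha_k)Y+\alpha_k\gamma X_k$ at each visit to $(o,\text{stay})$. By induction,
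$$Q_K(o,\text{stay})-Q_K(o,\text{exit})\ge Z-\Delta,\qquad Z:=Y_K-X_K.\tag{8}$$
Consider a particle that moves backward through the iterations. When iteration $k$ visits its current entry, it advances with probability $\alpha_k$ along the route stay, exit, chain, $g$.

Given the visited entries, let $w_j$ be the probability that a particle started at exit leaves $g$ at iteration $j$. Let $w_j'$ be the same probability for a particle started at stay. Unrolling the linear recursions gives
$$Z=-\gamma^{L+1}\sum_{j:z_j=g}(w_j-\gamma w_j')\,Q_j(s_j').\tag{9}$$

*The weights.* Average over the visited entries, and extend the iterations backward with step-size 1 so that all holding times are finite. At a chain entry, the particle jumps at iteration $k$ with probability $\nu\alpha_kd_{\min}$.

Measure holding times in effective time, including the iteration of the jump. Given the past, each chain holding time has mean $1/\nu$ and second moment at most $2/\nu^2$. The total time in the chain therefore has mean $D$ and variance at most $L/\nu^2\le10^{-4}$. It lies within $0.1$ of $D$ with probability at least $0.99$.

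At stay and at $g$, the holding time is at most $x\le2$ with conditional probability $1-e^{-x}+O(d_{\min})$. For large $H$, it follows that
$$\mathbb E\sum_{j\in I}w_j\ge0.99(1-e^{-0.9})-O(d_{\min})\ge0.58,$$
$$\mathbb E\sum_{j\in I}w_j'\le0.01+(1-e^{-1.1})^2+O(d_{\min})\le0.46.$$
Since $\sum_{j\in I}(w_j-\gamma w_j')\le1$, this sum is at least $0.05$ with probability at least $0.05$.

Two further events each have probability at least $0.99$:

- By Markov's inequality, $g$ is visited at most $100M$ times in $I$.
- The step-sizes at visits to $s_+$ before $I$ sum to at least $H/96$. Indeed, this sum has mean at least $H/48$ and variance at most its mean.

The second event gives $Q_j(s_+)-Q_j(s_-)\ge H/100$ on $I$. All three events hold together with probability at least $0.03$.

*Anti-concentration.* Given the visited entries, (9) has the form $Z=m+\sum_jc_j\epsilon_j$ with independent random signs $\epsilon_j$. On the three events, the Cauchy–Schwarz inequality gives $\sum_jc_j^2\ge cH^2/M$. Such a variable satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality therefore gives
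$$\mathbb P(|Z|\ge\sigma)\ge c,\qquad\sigma=c_1H/\sqrt M,$$
for a universal $c_1>0$. Exchanging $s_+$ and $s_-$ in all samples preserves their law and changes $Z$ to $-Z$. Hence $\mathbb P(Z\ge\sigma)\ge c$.

Take $\Delta=\min\{1,\sigma/2\}$. By (8), the greedy policy stays when $Z\ge\sigma$, which gives the required loss.

### D.3 Boltzmann policies

Suppose $\omega\ge4\log(H)/\sigma$, and use the same game. The Boltzmann backup at $o$ is at least $X_k-1/\omega$, so (8) holds with an additional term $-1/\omega$. When $Z\ge\sigma$, stay leads by at least $\sigma/4$, and the policy exits with probability at most $1/H$ per step. Its loss is at least $H\Delta/4$.

Otherwise, let $x=\min\{1,1/\omega\}$. Use one state with two self-loops, paying $0$ and $-x$. Their estimates $q_1,q_2$ lie in $[-Hx,0]$, and the backup is $v=\theta q_1+(1-\theta)q_2$ for some $\theta\in[0,1]$. Visits to the two entries change $E=q_1-q_2$ to, respectively,
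$$(1-\alpha_k(1-\theta))E-\alpha_kv/H\quad\text{and}\quad(1-\alpha_k\theta)E+\alpha_k(x+v/H).$$
Thus
$$\mathbb E|E_{k+1}|\le(1-\alpha_kd_{\min})\mathbb E|E_k|+2\alpha_kd_{\min}x,$$
which gives $\mathbb E|E_K|\le2x$. With probability at least $1/2$ we have $\omega|E_K|\le4$. The loss is then at least $Hx/(1+e^4)\ge cH\min\{1,\sigma\}/\log H$. □

## E Proof of Theorem 3

First let $Q_0\equiv-H$. Define
$$\theta=\sqrt{\alpha\iota/H}\le\frac1{8H},\qquad\varphi(v)=v+\theta v^2,\qquad\eta=\theta H+\frac{2\alpha\iota}\theta=\frac uH.$$
On $[-H,H]$, the function $\varphi$ is convex and $3/4\le\varphi'\le5/4$. By (2),
$$\varphi(r+\gamma v)\le r+\gamma\varphi(v)+\theta H.\tag{10}$$
Write $V_k=\operatorname{val}Q_k$ and $W=\operatorname{val}U$, so that $V_k\le W$.

*Step 1: concentration.* Fix an entry $z$, and let $k_i$ be the time of its $i$-th visit. After $m$ visits its estimate is
$$-Hw_0+\sum_{i=1}^mw_iY_i,\qquad w_0=(1-\alpha)^m,\quad w_i=\alpha(1-\alpha)^{m-i},$$
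where $Y_i=r_{k_i}+\gamma V_{k_i}(s'_{k_i})$. Let $\bar Y_i$ and $\sigma_i^2$ be the conditional mean and variance of $Y_i$. Also put $Y_i^*=r_{k_i}+\gamma V^*(s'_{k_i})$ and $D_i=Y_i^*-Q^*(z)$.

Both $Y_i-\bar Y_i$ and $D_i$ are martingale differences bounded by $2H$, if we set them to zero for visits that do not occur. Use $e^x\le1+x+x^2$ for the first and $e^{x-x^2}\le1+x$ for the second, both valid for $|x|\le1/2$. Take exponential supermartingales with multipliers $\beta w_i/\alpha\le\beta$. For fixed $0<\beta\le1/(4H)$, each of the inequalities
$$\sum_iw_i(Y_i-\bar Y_i)\le\beta\sum_iw_i\sigma_i^2+\frac{\alpha\iota}\beta,\qquad-\sum_iw_iD_i\le\beta\sum_iw_iD_i^2+\frac{\alpha\iota}\beta\tag{11}$$
then fails with probability at most $e^{-\iota}$. Take $\beta=4\theta/5$ in the first and $\beta=\theta/\varphi'(Q^*(z))$ in the second. With probability at least $1-\delta$, both hold for all $z$ and all $m\le K$. We work on this event.

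*Step 2: the running maximum is an approximate subsolution.* The slope bound, Jensen's inequality and the first part of (11) give
$$\varphi(Q_k(z))\le w_0\varphi(-H)+\sum_iw_i\{\varphi(\bar Y_i)+\theta\sigma_i^2\}+2\alpha\iota/\theta.$$
The expression in braces equals $\sum_{s'}P(s'|z)\varphi(r(z,s')+\gamma V_{k_i}(s'))$. Both it and $\varphi(-H)$ are at most the same sum with $W$ in place of $V_{k_i}$. Applying (10) and maximizing over $k$ yields
$$\varphi(U)\le R+\gamma P\varphi(W)+\eta.\tag{12}$$
Let $\pi$ be greedy for $U$. For any $y$, Jensen's inequality shows that $\varphi(W(s))$ is at most the expectation of $\varphi(U(s,a,b))$ under $(\pi(s),y)$. Iterating (12) along a best response gives
$$W\le\varphi(W)\le V^{\pi,\dagger}+u.\tag{13}$$
Substituting this into (12) also gives $U\le Q^*+u$.

*Step 3: a lower comparison.* Start from $E_0\equiv2H$, and update
$$E_{k+1}(z_k)=(1-\alpha)E_k(z_k)+\alpha\gamma\|E_k\|.$$
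Each round multiplies $\|E_k\|$ by at most $1-\alpha/H$, so $\|E_K\|\le e$. We claim that
$$Q_k\ge\varphi(Q^*)-u-E_k.\tag{14}$$
Suppose this holds at all times $j<k$. Jensen's inequality, with an optimal strategy of $Q^*(s)$, gives $V_j\ge\varphi(V^*)-u-\|E_j\|$. By (10),
$$Y_i\ge\varphi(Y_i^*)-\theta H-\gamma u-\gamma\|E_{k_i}\|.$$
Since $\varphi(Y_i^*)=\varphi(Q^*(z))+\varphi'(Q^*(z))D_i+\theta D_i^2$, the second part of (11) gives
$$\sum_iw_i\varphi(Y_i^*)\ge(1-w_0)\varphi(Q^*(z))-2\alpha\iota/\theta.$$
Finally, $-H\ge\varphi(Q^*(z))-\theta H-\gamma u-2H$, because $u\ge\theta H^2$. Adding these bounds with their weights, we obtain
$$Q_k(z)\ge\varphi(Q^*(z))-\gamma u-\eta-E_k(z).$$
This is (14), and the argument includes the case $k=0$.

It follows that $W\ge V_K\ge V^*-u-e$. Together with (13), this proves (i).

A run from any other initial table, on the same samples, lies between $Q_k$ and $Q_k+E_k$. So its final error is at most $u+e$, and its residual is at most twice that. Lemma 1 proves (ii). □

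## F Proof of Theorem 4

Let $b_j$ be the step-size at the middle of round $j$. Every round contains one *routine* visit to each entry. All iterations not otherwise specified visit $s_0$.

If $b_1<H/(24N)$, use the game of Appendix D.1. Put the routine visits at the end of each round, in the order $v_L,\dots,v_0$ along the chain. The calculation (7) then holds deterministically, and the loss is at least $H/8$. Assume from now on that $b_1\ge H/(24N)$.

### F.1 The order and the game

Let $j_1$ be the last round with $b_j\ge H/(24N)$, and let $j_2\ge j_1$ be the last with $b_j\ge N^{-3}$. Routine visits are placed at the start of rounds $j\le j_2$ and at the end of later rounds.

The step-sizes above $N^{-3}$ fall into $O(\log N)$ dyadic ranges. We can therefore find two intervals, each of length at least $N^9$ and free of routine visits:

- $I_1$ lies in the first quarter of round $j_1$. Its step-sizes lie in $[a,2a]$, where $a\ge H/(24N)$.
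- $I_2$ lies in the second quarter of round $j_2$. Its step-sizes lie in $[a',2a']$, where $N^{-3}\le a'\le a$.

The game has states $o$ and $m$, each with actions stay and exit. At $o$, stay is a self-loop paying $-\Delta$, and exit leads to $m$. At $m$, stay is a self-loop paying zero, and exit leads to a state $f$. The rest depends on $a$.

- If $a\le1/H$, then $f$ has two actions, leading to $g_1$ and $g_2$. Each $g_i$ returns to $f$ with probability $\gamma$, and moves to each of $s_\pm$ with probability $1/(2H)$.
- If $a>1/H$, then $f$ leads to $g_1$, which moves to $s_\pm$ with equal probabilities.

The optimal values at $o,m,f,g_i$ are zero.

Put $\Lambda=10H\log N$. A *burst* is a run of visits to one entry whose step-sizes have a sum in $[\Lambda,\Lambda+1]$. We use $O(N^4\log N)$ bursts, each of length $O(N^4\log N)$, so they fit in $I_1$ and $I_2$.

We analyze idealized bursts. At an entry with a deterministic transition, an idealized burst returns the fixed point of that entry's update, with the other entries held fixed. At $g_i$, it returns the weighted average of the targets, with the weights normalized to sum to one.

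An actual burst differs from the idealized one by at most $2HN^{-10}$. Since updates do not increase distances, the total discrepancy is $O(N^{-4})$. We begin $I_1$ with bursts at $s_\pm$, which fix their values at $\pm H$.

### F.2 Raising and lowering the value at $f$

**Lemma 4.** *There is a number $B\ge c\min\{1,H^2/\sqrt N\}$ with the following properties. Fixed visits to $f$ and the $g_i$ during $I_1$ give $\operatorname{val}Q(f)\ge B$ with probability at least $c$. Given any past, fixed visits to these states during $I_2$ give $\operatorname{val}Q(f)\le B/8$ with probability at least $1/2$.*

*Proof.* The weights $w_l$ of any burst are at most $3a$. In $I_1$ they also satisfy $\sum_lw_l^2\ge a/3$. This follows by telescoping from $\alpha_l^2\ge\frac a2\{1-(1-\alpha_l)^2\}$.

Suppose $a>1/H$. In each interval, burst $g_1$ and then $f$. The result is $\gamma^2H\sum_lw_l\epsilon_l$, with independent random signs. Symmetry and the Paley–Zygmund inequality give both claims with $B=cH\sqrt a\ge c$.

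Now suppose $a\le1/H$, and let $v=\operatorname{val}Q(f)$. Bursts at $g_1$ and $g_2$ give $Q(g_i)=\gamma^2v+\xi_i$. Given the past, the $\xi_i$ are independent and centered. A single target has variance between $\gamma^2H$ and $2H$, so $\mathbb E\xi_i^2\le CHa$.

In $I_1$ we also have $\mathbb E\xi_i^2\ge cHa$. Each summand of $\xi_i$ is bounded by $6Ha\le6\sqrt{Ha}$, so $\mathbb E\xi_i^4\le C(Ha)^2$. Jensen's and Hölder's inequalities give
$$\mathbb E\max(\xi_1,\xi_2)\ge\tfrac12\mathbb E|\xi_1|\ge c\sqrt{Ha}.$$

*Raising.* Repeat the following $\lceil\Lambda\rceil$ times: burst $g_1$, $g_2$, $(f,1)$ and $(f,2)$. Each repetition maps
$$v\mapsto\gamma^3v+\gamma\max(\xi_1,\xi_2).$$
The final $v$ has mean at least $cH^{3/2}\sqrt a$. By Minkowski's inequality, its $L^2$ norm is at most $CH^{3/2}\sqrt a$. The Paley–Zygmund inequality gives the first claim with $B=c_2H^{3/2}\sqrt a\ge cH^2/\sqrt N$, for a universal $c_2>0$.

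*Lowering.* Repeat the following $\lceil\Lambda/a'\rceil$ times: burst $g_1$ and $g_2$, then visit $(f,1)$ and $(f,2)$ once each. With $x_i=Q(f,i)$ and step-sizes $\beta_i\in[a',2a']$, this gives
$$x_i\leftarrow(1-\beta_i)x_i+\beta_i\{\gamma^3\max(x_1,x_2)+\gamma\xi_i\}.$$
Let $\zeta_i$ start at zero and follow $\zeta_i\leftarrow(1-\beta_i)\zeta_i+\beta_i\gamma\xi_i$. Then $\mathbb E\zeta_i^2\le CHa^2$ at all times. After one repetition, the new value of $\|x-\zeta\|$ is at most
$$(1-a'/H)\|x-\zeta\|+2a'\|\zeta\|.$$
At the end, therefore, $\mathbb E\|x\|\le CH^{3/2}a\le CB/\sqrt H$. Markov's inequality gives the second claim for $H\ge H_0$. □

### F.3 Completion of the proof

Set $\Delta=\min\{1,B/16\}$. In $I_1$, raise the value at $f$, and then burst $(m,\text{exit})$ and $(m,\text{stay})$. With probability at least $c$, this gives $Q(m,\text{stay})\ge\gamma^2B$.

A routine visit with step-size $\alpha$ leaves at least a fraction $1-\alpha/H$ of this entry. Its routine step-sizes between $I_1$ and $I_2$ sum to at most $1+H/24$.

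In $I_2$, first burst $(o,\text{exit})$ and $(o,\text{stay})$. This gives
$$Q(o,\text{stay})\ge\gamma^4\Big(\frac{23}{24}-\frac1H\Big)B-\Delta\ge\frac{3B}4.$$
Next, lower the value at $f$. Then burst $(m,\text{exit})$, $(m,\text{stay})$ and $(o,\text{exit})$, in that order. The second of these bursts returns $\max\{0,\gamma Q(m,\text{exit})\}$. Hence, with conditional probability at least $1/2$, we obtain $Q(o,\text{exit})\le B/8$.

The remaining routine visits have step-sizes below $N^{-3}$, so they change each entry at $o$ by at most $2HN^{-2}$ in total. For $H\ge H_0$, this change and the idealization error together are less than $B/8$.

With probability at least $c$, the greedy policy therefore stays at $o$. Its loss is at least $H\Delta\ge c\min\{H,H^3/\sqrt N\}$. □
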